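# A SHORT PROOF OF THE EXISTENCE OF OPTIMAL POLICIES IN SEMI-MARKOV CONTROL MODELS WITH RECURSIVE DISCOUNT RATES

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof that the semi-Markov control model of García and González-Hernández has a deterministic optimal policy, for finite or infinite horizon. We assume that the cost is inf-compact and bounded below, that the sojourn times satisfy the usual regularity condition, that the transition law is strongly continuous, and that the discounted transition law is strongly continuous in the control. The last condition is tacit in the original work, and an example shows that the theorem is false without it. The proof applies the dynamic programming operator once, to a largest Borel minorant of the value function. It needs no value iteration, no interchange of limit and minimum, and no fixed point theorem.

*Keywords:* semi-Markov control processes, recursive discount rates, measurable minorant, optimal policies

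*Classification:* 93E20, 90C40, 49L20

## 1. INTRODUCTION

Discounted semi-Markov control models (SMCMs) were studied on finite spaces in [10] and on Borel spaces in [3]. García and González-Hernández introduced recursively generated discount rates, first for Markov models [6] and then for SMCMs [7]. Their main theorem [7, Theorem 4.5] asserts that the infinite horizon problem, with possibly unbounded costs, has a deterministic non-stationary optimal policy.

The obstacle in such a theorem is that the value function, an infimum over all policies, is not evidently measurable. The usual remedy is value iteration. One solves every finite horizon problem, takes a monotone limit, uses compactness to interchange that limit with the minimum over controls, and identifies the limit with the value. This is the route of [7], of Schäl [14], of Hernández-Lerma and Lasserre [9, Section 4.2], of Feinberg and Kasyanov [5] and, recently, of [8]. These are the closest earlier works, and the existence statement can be reduced to results of this kind by enlarging the state space. A second route uses analytic sets and universally measurable functions [2, 16]. A third uses contractions, and requires bounded costs or growth conditions; see [13] for variable discounting.

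The contribution here is a proof that needs none of these constructions. Strong continuity gives one finite measure that dominates all the transition laws. Relative to it, the value function has a largest Borel minorant, whether or not it is measurable. One application of the dynamic programming operator produces another Borel minorant. By maximality, this one satisfies the inequality that makes its minimizing selectors optimal. Apart from basic measure theory, we quote only Novikov's selection theorem, which is needed even for a problem with one step.

The ingredients have precedents. Measurable minorants are standard [17, Section 1.2], and outer integrals were used in dynamic programming in [15]. Maximizing over lower bounds of the value is the idea of the stochastic Perron method [1]. Working modulo a dominating measure, and repairing the null set by one more optimization, is familiar from stochastic games [12]. We have not found the present argument in the literature.

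Section 2 describes the model, and Section 3 contains the assumptions and two standard facts. The existence theorem is proved in Section 4. Section 5 derives the finite horizon and approximation results. Section 6 shows that one continuity condition must be added to the hypotheses printed in [7].

## 2. CONTROL MODEL

A Borel space is a Borel subset of a Polish space. The SMCM of [7] has the following components.

- The states and the controls lie in Borel spaces $X$ and $A$. The discount rates lie in $[d_1,d_2]$, where $0<d_1\le d_2$. We write $z=(x,r)$ for a point of $X':=X\times[d_1,d_2]$.
- The nonempty set $A(z)\subset A$ consists of the controls admissible at $z$. The set $\mathbb K:=\{(z,a):a\in A(z)\}$ is Borel.
- The next state has law $Q(dy\mid z,a)$. The sojourn time has law $G(dt\mid z,a)=\int_X F(dt\mid x,a,y)\,Q(dy\mid z,a)$ on $(0,\infty)$. Here $Q$ and $F$ are stochastic kernels.
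- Borel functions $R_n:[d_1,d_2]\times(0,\infty)\to[d_1,d_2]$, $n\ge0$, update the rate.
- An immediate cost $D$ and a holding cost $d$, both Borel, determine the cost per step
$$c(z,a):=D(x,a)+\frac{1-\Delta(z,a)}{r}\,d(x,a),\qquad \Delta(z,a):=\int e^{-rt}\,G(dt\mid z,a).$$

At step $n$, the joint law $P_n(dt,dz'\mid z,a)$ of the sojourn time and the next pair is given by

$$\int\varphi\,dP_n(\cdot\mid z,a)=\int_X\int_0^\infty\varphi\big(t,(y,R_n(r,t))\big)\,G(dt\mid z,a)\,Q(dy\mid z,a).\tag{1}$$

This is the dynamics of [7, (5) and (31)]. In [7, (1)], $R_n(r,t)$ is replaced by its mean under $G(\cdot\mid z,a)$; we call this the *mean update*. Our theorem covers both versions, since its proof uses only that $P_n$ is a stochastic kernel with first marginal $G$. The second marginal of $P_n$ is denoted by $\overline Q_{n+1}(dz'\mid z,a)$.

A *selector* is a Borel function $f:X'\to A$ with $f(z)\in A(z)$ for all $z$.

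**Assumption 2.1.** There exists a selector.

**Assumption 2.2.** (Regularity condition) There are $\theta,\gamma>0$ such that $G((\gamma,\infty)\mid z,a)\ge\theta$ on $\mathbb K$.

Splitting the integral that defines $\Delta$ at $\gamma$ gives

$$\Delta(z,a)\le\rho:=1-\theta(1-e^{-d_1\gamma})<1.\tag{2}$$

### 2.1. Histories and policies

A history is a vector $h_j=(z_0,a_0,\delta_1,\dots,z_{j-1},a_{j-1},\delta_j,z_j)$ in $H_j:=(\mathbb K\times(0,\infty))^j\times X'$. A *policy* is a sequence $\pi=\{\pi_j\}$ of stochastic kernels on $A$ given $H_j$ with $\pi_j(A(z_j)\mid h_j)=1$. The set of policies is $\Pi$. A sequence of selectors $\{f_0,f_1,\dots\}$ defines the *deterministic non-stationary policy* $a_j=f_j(z_j)$.

### 2.2. The canonical construction

Fix a starting step $n$, a pair $z$ and a policy $\pi$. The Ionescu Tulcea theorem [2, Proposition 7.28] gives a process with $z_0=z$ in which, conditionally on the past, $a_j$ has law $\pi_j(\cdot\mid h_j)$ and $(\delta_{j+1},z_{j+1})$ has law $P_{n+j}(\cdot\mid z_j,a_j)$. Its expectation operator is $E^\pi_{n,z}$.

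## 3. THE SEMI-MARKOV CONTROL PROBLEM

Fix a horizon $N\in\{0,1,\dots,\infty\}$. To treat all horizons together, let $\beta_n(r,t):=e^{-rt}$ for $n<N$, and $\beta_n:=0$ for $n\ge N$, with the convention $0\cdot\infty=0$. The cost from step $n$ and its optimal value are

$$V_n(\pi,z):=E^\pi_{n,z}\sum_{j=0}^\infty B_j\,c(z_j,a_j),\qquad V_n^*(z):=\inf_{\pi\in\Pi}V_n(\pi,z),$$

where $B_0:=1$ and $B_j:=\prod_{i<j}\beta_{n+i}(r_i,\delta_{i+1})$. Thus $V_0$ is the criterion [7, (26)] if $N<\infty$, and [7, (37)] if $N=\infty$. For a Borel function $u$ that is bounded below, put

$$q_nu(z,a):=\int\beta_n(r,t)\,u(z')\,P_n(dt,dz'\mid z,a),\qquad T_nu(z):=\inf_{a\in A(z)}\,[c+q_nu](z,a).$$

**Assumption 3.1.**

1. There is $M\ge0$ with $c\ge-M$ on $\mathbb K$. Moreover, $c$ is inf-compact: $\{a\in A(z):c(z,a)\le\lambda\}$ is compact for all $z\in X'$ and $\lambda\in\mathbb R$.
2. Each $\overline Q_{n+1}$ is strongly continuous: $\int u(z')\,\overline Q_{n+1}(dz'\mid\cdot)$ is continuous on $\mathbb K$ for every bounded Borel $u$.

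**Assumption 3.2.** For all $n$, $z$ and bounded Borel $u$, the function $q_nu(z,\cdot)$ is continuous on $A(z)$.

**Remark 3.3.** Assumptions 2.1, 2.2 and 3.1 are Assumptions 2.1, 2.3 and 3.2 of [7]. Our Assumption 3.2 is not listed there. It supplies the semicontinuity needed when [7] selects minimizers in its equation (31), and Section 6 shows that it cannot be omitted.

For the mean update and $n<N$, we have $q_nu=\Delta\int u\,d\overline Q_{n+1}$. Given Assumption 3.1, Assumption 3.2 then amounts to the continuity of $\Delta(z,\cdot)$, which [7] takes for granted.

By (2), $E^\pi_{n,z}B_j\le\rho^j$. Hence $V_n$ is well defined and $V_n\ge-L$, where $L:=M/(1-\rho)$. Let $\mathcal B$ be the set of Borel functions $u:X'\to[-L,\infty]$. At this point we do not know that $V_n^*\in\mathcal B$.

The assumptions above are in force in Sections 3 to 5. We first record two standard facts.

### 3.1. Measurable selectors

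*Novikov's theorem* [11, Theorem 28.8] states the following. If a Borel set $C\subset X'\times A$ has compact, possibly empty, sections over $X'$, then its projection on $X'$ is Borel, and $C$ contains the graph of a Borel function defined on that projection. Its usual consequence (compare [4, 5]) is this.

**Lemma 3.4.** If $u\in\mathcal B$, then $T_nu\in\mathcal B$, and some selector attains the infimum in $T_nu(z)$ for every $z$.

*Proof.* The function $g:=c+q_nu$ is Borel, and $g\ge-M-\rho L=-L$. Since $q_nu=\sup_m q_n(u\wedge m)$, the function $g(z,\cdot)$ is lower semicontinuous. For real $\lambda$, the set $\{a:g(z,a)\le\lambda\}$ is therefore a closed subset of the compact set $\{a:c(z,a)\le\lambda+L\}$. So the infimum is attained, and $\{T_nu\le\lambda\}$ is the projection of $\{g\le\lambda\}$, which is Borel by Novikov's theorem. The same theorem, applied to $\{(z,a):g(z,a)=T_nu(z)<\infty\}$, gives the selector where $T_nu<\infty$. Elsewhere use Assumption 2.1. □

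### 3.2. Two comparison inequalities

**Lemma 3.5.**

(i) If $u\in\mathcal B$ and $u\le V_{n+1}^*$, then $T_nu\le V_n^*$.

(ii) Let $w_n\in\mathcal B$, let $f_n$ be selectors, and let $\eta\ge0$. Suppose that, for all $n$ and $z$,
$$[c+q_nw_{n+1}](z,f_n(z))\le w_n(z)+\eta.$$
Then $V_n(\{f_n,f_{n+1},\dots\},z)\le w_n(z)+\eta/(1-\rho)$ for all $n$ and $z$.

*Proof.* (i) For $\pi\in\Pi$, define the shifted policy $\pi^{z,a,t}$ by $\pi_j^{z,a,t}(\cdot\mid h):=\pi_{j+1}(\cdot\mid z,a,t,h)$. Conditioning on the first transition gives

$$V_n(\pi,z)=\int\Big[c(z,a)+\int\beta_n(r,t)\,V_{n+1}(\pi^{z,a,t},z')\,P_n(dt,dz'\mid z,a)\Big]\pi_0(da\mid z).$$

The inner integrand is Borel in $(a,t,z')$, being a sum of iterated integrals against Borel kernels. Since $V_{n+1}(\pi^{z,a,t},z')\ge u(z')$, the bracket is at least $[c+q_nu](z,a)\ge T_nu(z)$.

(ii) Let $E$ be the expectation under $\{f_n,f_{n+1},\dots\}$, starting from $z$ at step $n$. The hypothesis gives

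$$E\big[B_jc(z_j,a_j)+B_{j+1}w_{n+j+1}(z_{j+1})\big]\le E\big[B_jw_{n+j}(z_j)\big]+\eta\rho^j.$$

By induction on $m$,

$$E\sum_{j<m}B_jc(z_j,a_j)+E\big[B_mw_{n+m}(z_m)\big]\le w_n(z)+\eta\sum_{j<m}\rho^j.$$

The second term on the left is at least $-L\rho^m$. Let $m\to\infty$. □

## 4. EXISTENCE OF OPTIMAL POLICIES

**Lemma 4.1.** Let $g:X'\to[-L,\infty]$ be any function, measurable or not, and let $\mathcal U:=\{u\in\mathcal B:u\le g\}$. There is $v\in\mathcal U$ such that $q_nu\le q_nv$ on $\mathbb K$ for all $u\in\mathcal U$ and all $n$.

*Proof.* Take a dense sequence $\{k_i\}$ in $\mathbb K$ and set $\mu:=\sum_{n,i\ge0}2^{-n-i}\,\overline Q_{n+1}(\cdot\mid k_i)$. If $\mu(C)=0$, the continuous function $\overline Q_{n+1}(C\mid\cdot)$ vanishes at every $k_i$, hence on $\mathbb K$. So $q_nu$ depends only on the $\mu$-equivalence class of $u$.

The family $\mathcal U$ contains the constant $-L$ and is closed under countable suprema. Therefore $\int\arctan u\,d\mu$ attains its maximum over $\mathcal U$ at some $v$, namely the supremum of a maximizing sequence. If $u\in\mathcal U$, then $u\vee v\in\mathcal U$, and maximality forces $u\le v$ $\mu$-almost everywhere. □

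**Theorem 4.2.** Let $N\le\infty$, and let Assumptions 2.1, 2.2, 3.1 and 3.2 hold. There is a deterministic non-stationary policy $\pi^*=\{f_0,f_1,\dots\}$ such that

$$V_0(\pi^*,z)=V_0^*(z)\qquad\text{for all }z\in X'.$$

Moreover, the functions $V_n^*$ are Borel and satisfy $V_n^*=T_nV_{n+1}^*$.

*Proof.* For each $n$, let $v_n$ be given by Lemma 4.1 with $g=V_n^*$. By Lemma 3.4, the function $w_n:=T_nv_{n+1}$ belongs to $\mathcal B$, and its minimum is attained by a selector $f_n$. By Lemma 3.5(i), $w_n\le V_n^*$.

Thus $w_{n+1}$ is itself a Borel minorant of $V_{n+1}^*$, so $q_nw_{n+1}\le q_nv_{n+1}$. Consequently

$$[c+q_nw_{n+1}](z,f_n(z))\le[c+q_nv_{n+1}](z,f_n(z))=w_n(z).$$

Lemma 3.5(ii), with $\eta=0$, now gives

$$V_n^*\le V_n(\{f_n,f_{n+1},\dots\},\cdot)\le w_n\le V_n^*.$$

So $\pi^*$ is optimal, and $V_n^*=w_n$ is Borel. Finally, $v_{n+1}\le V^*_{n+1}=w_{n+1}$ yields $q_nv_{n+1}=q_nV^*_{n+1}$, and hence $V_n^*=T_nV_{n+1}^*$. □

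**Remark 4.3.**

1. We did not assume that some policy has finite cost at every $z$, which is [7, Assumption 4.2]. If one does, so does $\pi^*$. This is the full conclusion of [7, Theorem 4.5].
2. Assumption 3.1(2) served only to produce $\mu$. Any finite measure dominating all the laws $\overline Q_{n+1}(\cdot\mid z,a)$ would do. If strong continuity on $\mathbb K$ is imposed on the discounted kernels $q_n$ instead, one builds $\mu$ from them in the same way.
3. The results of [5, 14] also cover undominated transition laws that are continuous only in the control. The proof above makes no claim about that larger class of models.

## 5. DYNAMIC PROGRAMMING ALGORITHM AND $\epsilon$-OPTIMAL POLICIES

The next two statements recover Theorem 3.4, Proposition 4.7 and Lemma 4.4 of [7]. Neither was used in proving Theorem 4.2.

**Corollary 5.1.** Under the assumptions of Theorem 4.2, the following hold.

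(i) If $N<\infty$, the optimal values are computed by $V_N^*(z)=\min_{a\in A(z)}c(z,a)$ and $V_n^*=T_nV_{n+1}^*$ for $n=N-1,\dots,0$.

(ii) Let $N\le\infty$ and $\epsilon\ge0$. Suppose that selectors $f_n$ attain the minima in $T_nV_{n+1}^*$ to within $(1-\rho)\epsilon$. Then $V_0(\{f_0,f_1,\dots\},\cdot)\le V_0^*+\epsilon$. Such selectors exist, and for $\epsilon=0$ they form an optimal policy.

*Proof.* Part (i) is Theorem 4.2 with $q_N=0$. Part (ii) follows from Lemma 3.4 and from Lemma 3.5(ii) with $w_n=V_n^*$. □

Convergence of the finite horizon values is the only place where we need the classical compactness argument of [9, 14].

**Proposition 5.2.** Let the assumptions of Theorem 4.2 hold for the infinite horizon, to which $V_n^*$, $q_n$ and $T_n$ now refer. Let $V_n^{N*}$ be the optimal values for a finite horizon $N$. Then $V_n^{N*}\to V_n^*$ pointwise as $N\to\infty$.

*Proof.* The truncated costs of each policy converge to its total cost, so $\limsup_NV_n^{N*}\le V_n^*$. Put $u_n:=\liminf_NV_n^{N*}\in\mathcal B$. By Lemmas 3.4 and 3.5(ii), it suffices to show that $T_nu_{n+1}\le u_n$.

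Fix $z$ with $u_n(z)<\infty$. Choose horizons $N_i>n$, tending to infinity, with $V_n^{N_i*}(z)\to u_n(z)$. Let $a_i$ attain the minimum in $V_n^{N_i*}(z)=T_nV_{n+1}^{N_i*}(z)$. The $a_i$ eventually lie in a compact level set of $c(z,\cdot)$, so we may assume $a_i\to a\in A(z)$. With $g_m:=\inf_{N\ge m}V_{n+1}^{N*}$, lower semicontinuity gives

$$u_n(z)\ge\liminf_i\,[c+q_ng_m](z,a_i)\ge[c+q_ng_m](z,a).$$

As $m\to\infty$, the right side increases to $[c+q_nu_{n+1}](z,a)\ge T_nu_{n+1}(z)$. □

## 6. AN EXAMPLE OF AN SMCM WITHOUT OPTIMAL POLICIES

We show that, for the dynamics (1) and $N=\infty$, Assumption 3.2 cannot be dropped. This is so even when the sojourn time distribution function is jointly continuous in all its arguments.

Let $X=\{0,1\}$, $[d_1,d_2]=[1,2]$, $A(0,r)=[0,1]$ and $A(1,r)=\{0\}$. The next state is always $1$. Take $D(x,a)=x+a$ and $d=0$, so that $c=x+a$.

Under control $a$, the sojourn time is distributed as $\xi+\zeta+aU$. The three variables are independent: $\xi$ is uniform on $\{1,3\}$, $\zeta$ has the Cantor distribution on the Cantor set $C$, and $U$ is uniform on $[0,1]$. Since $\xi+\zeta$ has no atoms, the distribution function of the sojourn time is jointly continuous in $(t,a)$.

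Let $Z:=(1+C)\cup(3+C)$, a Lebesgue null set, and define

$$R_n(r,t):=\begin{cases}1&\text{if }t\in Z,\ t<3,\ \text{ or if }t\notin Z,\ t\ge3,\\2&\text{otherwise.}\end{cases}$$

If $a=0$, the sojourn time lies in $Z$, and the next rate is $1$ when $\xi=1$ and $2$ when $\xi=3$. If $a>0$, the sojourn time has a density, and almost surely these two outcomes are exchanged. In both cases $\overline Q_{n+1}(\cdot\mid z,a)$ is uniform on $\{(1,1),(1,2)\}$, so it is strongly continuous. Sojourn times are at least $1$, and $c$ is bounded and inf-compact. Hence Assumptions 2.1, 2.2 and 3.1 hold, $\Delta$ is continuous, and every policy has finite cost.

There is no choice at state $1$. Let $b(r)$ be the total cost from $(1,r)$, which does not depend on the step. Then $1\le b\le(1-e^{-1})^{-1}<2$. Also $b(1)>b(2)$, because the later rates do not depend on the first one. Put $\kappa:=\frac12Ee^{-\zeta}$ and

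$$\alpha:=\kappa\big(e^{-1}b(2)+e^{-3}b(1)\big)<1.$$

Start from $(x,r)=(0,1)$. The control $a=0$ has total cost

$$\kappa\big(e^{-1}b(1)+e^{-3}b(2)\big)>\alpha.$$

A control $a>0$ has total cost

$$a+\alpha\,Ee^{-aU}\ge a+\alpha(1-a)>\alpha,$$

and this cost tends to $\alpha$ as $a\downarrow0$. The optimal value is therefore $\alpha$, and no policy, randomized or not, attains it.
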